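# Limits of Column-and-Row Generation: Approximating Linearized Quadratic Set Covering with Nonpositive Cross-Effects

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Muter, Birbil, and Bülbül solve the linearized relaxation of quadratic set covering by simultaneous column-and-row generation, and they ask for effective algorithms for its version with restricted pairs. We determine how accurately a polynomial-time algorithm can compute this relaxation in the following setting. A circuit describes the columns and lists their interacting partners, all cross-effects are nonpositive, and the cost matrix is positive definite with condition number at most a fixed $\kappa>1$. Given a classical pricing oracle, discarding every linking constraint approximates the value within the factor $\kappa$ in polynomial time. We prove that every smaller constant factor is NP-hard, and that inverse-polynomial relative accuracy is PSPACE-hard. Both lower bounds hold when all pricing subproblems, and the integer program itself, are solvable in polynomial time. In contrast, every fixed relative accuracy is attainable within the polynomial hierarchy, so the PSPACE bound cannot be strengthened to a constant gap unless the hierarchy collapses. If cross-effects of both signs are allowed, then deciding whether the value is positive is already NP-hard, for every $\kappa>1$.

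**Keywords:** column-and-row generation; column-dependent-rows; quadratic set covering; pricing subproblem; condition number; hardness of approximation.

## 1. Introduction.

In classical column generation, efficient pricing implies efficient optimization. If the pricing subproblem (PSP) can be solved in polynomial time, then so can the master linear program (LP), however many columns it has (Grötschel et al., 1981). The argument relies on the master problem having few rows.

Muter et al. (2013) extend column generation to problems with *column-dependent-rows* (CDR-problems), in which new columns bring new linking constraints with them. Their leading example is quadratic set covering (QSC), where each product $y_ky_l$ is replaced by a variable $x_{kl}$ and three linking constraints. Their algorithm maintains a short restricted master problem (SRMP), and a *row-generating PSP* anticipates the dual values of the missing rows. They prove that the algorithm stops at an optimal solution. They also single out effective algorithms for QSC with restricted pairs as a research question, with interacting routes and schedules in mind.

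We ask how much efficient pricing can achieve on this model. We concentrate on nonpositive cross-effects, because only negative cross-effects contribute to the anticipated dual values. Let the cost matrix be positive definite with condition number at most $\kappa$. Under the encoding of Section 2, the complexity of approximating the LP value is as follows.

| Factor | Upper bound | Lower bound |
|---|---|---|
| $\kappa$ | polynomial time with the classical PSP | none |
| any constant in $(1,\kappa)$ | polynomial hierarchy | NP-hard |
| $1+\varepsilon$, with $1/\varepsilon$ in unary | polynomial space | PSPACE-hard |

The lower bounds hold for instances whose PSPs are table look-ups and whose integer optimum is a cheapest single column.

Our first contribution is the exact threshold $\kappa$. Unless P = NP, no way of generating rows in polynomial time gives a better constant guarantee than ignoring them. Our second contribution is the separation between constant and inverse-polynomial accuracy. The PSPACE bound turns the sum-check protocol into a cost matrix with at most five nonzero entries per row. The upper bound finds nearly optimal dual values for all linking constraints in a number of rounds that does not depend on the number of columns.

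Section 2 states the model and reviews related work. Section 3 establishes the threshold, and Section 4 treats higher accuracy. Section 5 covers cross-effects of both signs, and Section 6 concludes.

## 2. QSC with Implicit Columns.

Let $J\neq\emptyset$ be a set of items, $K$ a set of columns, $A$ a binary $J\times K$ matrix, and $F=(f_{kl})$ a symmetric integer $K\times K$ matrix. The integer program is
$$z_{IP}=\min\{y^{\intercal}Fy : Ay\ge \mathbf 1,\ y\in\{0,1\}^K\}.$$
The off-diagonal entries of $F$ are the *cross-effects*. Distinct columns $k,l$ are *partners* if $f_{kl}\ne0$, and $\bar P$ is the set of unordered pairs of partners. The relaxation of Muter et al. (2013) is
$$
\begin{aligned}
z_{LP}=\text{minimize}\quad&\sum_{k\in K}f_{kk}y_k+\sum_{\{k,l\}\in\bar P}2f_{kl}x_{kl},\\
\text{subject to}\quad&Ay\ge\mathbf 1,\quad y\ge0,\quad x\ge 0,\\
&y_k+y_l-1\le x_{kl},\quad x_{kl}\le y_k,\quad x_{kl}\le y_l,\qquad\{k,l\}\in\bar P.
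\end{aligned}\tag{1}
$$
Fix a rational $\kappa>1$. The following assumptions are in force throughout, except that Section 5 drops the third.

**Assumption 2.1** *We have $K\subseteq\{0,1\}^n$. The input contains a Boolean circuit that decides whether $k\in K$ and, if so, outputs column $k$ of $A$, the cost $f_{kk}$, and the list of partners of $k$ with their cross-effects. The input also contains an initial set of columns covering $J$.*

**Assumption 2.2** *$F$ is positive definite, and $\lambda_{\max}(F)\le\kappa\lambda_{\min}(F)$.*

**Assumption 2.3** *All cross-effects are nonpositive.*

An *$\alpha$-approximation* is a number in $[z_{LP},\alpha z_{LP}]$.

Let $\bar K$ be the columns of the current SRMP, and let $u$ be the dual vector of its covering rows. The algorithm of Muter et al. (2013, Sections 3.1 and 4.2) uses two PSPs for (1), the classical $y$-PSP and the row-generating PSP:
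$$
\min_{k\in K\setminus\bar K}\Big\{f_{kk}-\sum_{j}A_{jk}u_j\Big\},\qquad
\min_{k\in K\setminus\bar K}\Big\{f_{kk}-\sum_jA_{jk}u_j-\sum_{l\ne k}\max(0,-2f_{kl})\Big\}.\tag{2}
$$
All our hard instances are of the following kind.

**Definition 2.1** *An instance is* elementary *if:*

a. *there is one item, and every column covers it;*

b. *the input lists a partition of $K$ into subcubes, called* cells, *on each of which $f_{kk}$ and the multiset of nonzero cross-effects of $k$ are constant;*

c. *$z_{IP}=\min_kf_{kk}$.*

**Lemma 2.1** *For an elementary instance, the integer program and both problems in (2) are solvable in time polynomial in the sizes of the instance, $u$, and $\bar K$.*

**Proof.** The cost $f_{kk}$ and both objectives in (2) are constant on cells. Inspecting at most $|\bar K|+1$ members of a cell either finds one outside $\bar K$ or shows that there is none. □

We next eliminate the $x$-variables. Let $F^-$ be $F$ with its positive cross-effects replaced by zero, and put $q(S)=\sum_{k,l\in S}f^-_{kl}$ for $S\subseteq K$. For $y\ge0$, define
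$$
\Phi(y)=\sum_kf_{kk}y_k+\sum_{\{k,l\}\in\bar P}2f^-_{kl}\min(y_k,y_l)=\int_0^\infty q(\{k:y_k>\tau\})\,d\tau.\tag{3}
$$

**Lemma 2.2**

a. *We have $\Phi(y)\ge\lambda_{\min}(F)\sum_ky_k$ for $y\ge0$, and $z_{LP}=\min\{\Phi(y):Ay\ge\mathbf 1,\ y\ge0\}$.*

b. *Suppose there is one item, covered by every column, and let $\nu=\min_{S\ne\emptyset}q(S)/|S|$. Then $z_{LP}\le\nu$, with equality if $\nu\ge0$. This part does not need Assumption 2.3.*

**Proof.** Every feasible $(y,x)$ costs at least $\Phi(y)$, because $0\le x_{kl}\le\min(y_k,y_l)$.

a. Here $F^-=F$, so $q(S)\ge\lambda_{\min}(F)|S|\ge0$, and (3) gives the inequality. Replacing each $y_k$ by $\min(y_k,1)$ preserves $Ay\ge\mathbf 1$ and, by (3), does not increase $\Phi$. After this replacement, $x_{kl}=\min(y_k,y_l)$ is feasible and gives cost $\Phi(y)$.

b. Take $y=\mathbf 1_S/|S|$. Set $x_{kl}=\min(y_k,y_l)$ if $f_{kl}<0$, and $x_{kl}=0$ otherwise. This is feasible because $y_k+y_l\le1$, and it costs $q(S)/|S|$. If $\nu\ge0$, then (3) gives $\Phi(y)\ge\nu\sum_ky_k\ge\nu$ for every feasible $y$. □

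### 2.1 An Illustrative Example.

Example 4.1 of Muter et al. (2013) shows that several columns may have to enter the SRMP together. Expanders make this effect much larger.

For every $\eta\in(0,1)$ there are a degree $d\ge1/\eta$ and an algorithm that, in time polynomial in $M$, builds a simple $d$-regular graph on at least $M$ vertices with the following property: all eigenvalues of its adjacency matrix $G$, except the largest, lie in $[-\eta d,\eta d]$ (Lubotzky et al., 1988). Let the graph have $M'$ vertices, and let a vector $\phi$ be supported on at most $\eta M'$ of them. The Cauchy–Schwarz inequality gives
$$
\phi^{\intercal}G\phi\le\frac{d}{M'}(\mathbf 1^{\intercal}\phi)^2+\eta d\|\phi\|^2\le2\eta d\|\phi\|^2.\tag{4}
$$

**Example 2.1** *Let the columns be the vertices of this graph, all covering one item. Put $F=fI-G$, where $f=\lceil(\kappa+\eta)d/(\kappa-1)\rceil$. The spectrum of $F$ lies in $[f-d,f+\eta d]$, and $f+\eta d\le\kappa(f-d)$. By Lemma 2.2, $z_{LP}=f-d$. By (4), every SRMP with at most $\eta|K|$ columns has value at least $f-2\eta d$. Since $f/d\to\kappa/(\kappa-1)$ as $\eta\to0$,*
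$$
\frac{f-2\eta d}{f-d}\longrightarrow\kappa.\tag{5}
$$

Thus an SRMP may need a constant fraction of all columns to attain a given factor below $\kappa$. The example does not yet prove hardness, since an algorithm could read $z_{LP}$ from the regularity of the graph. Section 3 removes this possibility.

### 2.2 Related Literature.

The framework of Muter et al. (2013) has been applied to airline recovery (Maher, 2016) and two-stage cutting (Muter and Sezer, 2018). It has also been recast through Benders decomposition (Muter et al., 2018) and simplified (Spliet, 2024). These papers address correctness and computational performance. We are not aware of an earlier approximation threshold for (1).

Sadykov and Vanderbeck (2013) generate rows and columns of extended formulations. Angulo and Dey (2026) prove exponential bounds on the number of rows needed from particular families of consistency constraints. Their rows strengthen a relaxation, whereas ours define it. Escoffier and Hammer (2007) study the approximation of the integer QSC problem with explicit columns. The integer problem is trivial on our instances.

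Succinct input is known to raise complexity (Papadimitriou and Yannakakis, 1986). The closest lower bounds we know are those of Marathe et al. (1994), who prove PSPACE-hardness of approximation for hierarchically specified problems, including linear programs. Our bounds hold for the specific program (1), with easy pricing and a condition number arbitrarily close to one. Constant-gap PSPACE-hardness holds for some other succinct problems (Hirahara and Ohsaki, 2024). Theorem 4.2 rules it out here, unless the polynomial hierarchy collapses.

Several of our tools are borrowed. Formula (3) is the level-set argument used for densest subgraphs by Charikar (2000). Combining the PCP theorem with expanders is standard (Alon et al., 1995). Lemma 4.1 is a form of the unambiguity of sum-check, a notion developed by Reingold et al. (2016). Section 4.2 averages orientations of pairs, as do Danisch et al. (2017). It also uses the classical ground-state identity, and it handles Perron eigenvalues by counting walks, as do Bravyi et al. (2008).

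## 3. The Approximation Threshold.

We first record what can be done without linking constraints.

**Lemma 3.1** *The value $z_0=\min\{\sum_kf_{kk}y_k:Ay\ge\mathbf 1,\ y\ge0\}$ is a $\kappa$-approximation. It is computable in polynomial time with an oracle for the $y$-PSP.*

**Proof.** Since $f_{kk}\le\lambda_{\max}(F)\le\kappa\lambda_{\min}(F)$, Lemma 2.2a gives
$$\Phi(y)\le\sum_kf_{kk}y_k\le\kappa\,\Phi(y)\qquad(y\ge0).$$
Hence $z_{LP}\le z_0\le\kappa z_{LP}$. The dual of the LP defining $z_0$ has $|J|$ variables, and the $y$-PSP is its separation problem. The ellipsoid method therefore applies (Grötschel et al., 1981). □

For the lower bound we use the PCP theorem in the following form (Arora and Safra, 1998; Arora et al., 1998). For every $\delta>0$ there is a constant $p$ such that, given $M$ Boolean constraints on at most $p$ variables each, it is NP-hard to distinguish two cases. In the first, some assignment satisfies all the constraints. In the second, no assignment satisfies more than $\delta M$ of them.

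**Theorem 3.1** *For every fixed $\alpha\in[1,\kappa)$, computing an $\alpha$-approximation is NP-hard. This holds for elementary instances satisfying Assumptions 2.1–2.3 in which all cross-effects lie in $\{0,-1\}$, and in which the diagonal costs and the number of partners of a column are bounded in terms of $\kappa$ and $\alpha$.*

**Proof.** Choose $\eta\le1/(2\kappa)$ so small that the ratio in (5) exceeds $\alpha$, and take $d$ and $f$ as in Example 2.1. Consider a PCP instance with $\delta=\eta/2$. We may assume that each constraint is satisfiable on its own.

Build the expander on $M'\ge M$ vertices and assign the constraints to its vertices cyclically. Each constraint is used at most $2M'/M$ times. For an assignment $s$, let $U_s$ be the set of vertices whose constraint $s$ satisfies.

The columns are the pairs $(v,s)$ with $v\in U_s$, and they all cover a single item. Every column has diagonal cost $f$. Two columns $(v,s)$ and $(v',s')$ have cross-effect $-1$ if $s=s'$ and $vv'$ is an edge, and cross-effect zero otherwise. Thus $F$ is block diagonal, and the block of $s$ is the principal submatrix of $fI-G$ on $U_s$. Its spectrum lies in $[f-d,f+\eta d]$, which gives Assumption 2.2.

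We check that the instance is elementary. For each $v$, fix in all possible ways the at most $(d+1)p$ variables read at $v$ and at its neighbors. These values determine whether $(v,s)$ is a column and how many partners it has. This yields $O(M')$ cells.

For the integer program, a set $S$ of columns costs $q(S)$. If $|S|\ge\kappa$, then $q(S)\ge\kappa(f-d)\ge f$. If $2\le|S|<\kappa$, then $q(S)\ge|S|(f-\kappa)\ge f$, because $f>d\ge2\kappa$. Hence $z_{IP}=f$.

If $s$ satisfies all constraints, its block is the matrix of Example 2.1, and Lemma 2.2b gives $z_{LP}\le f-d$. In the other case, $|U_s|\le\eta M'$ for every $s$. Then (4) gives $\lambda_{\min}(F)\ge f-2\eta d$, and so $z_{LP}\ge f-2\eta d>\alpha(f-d)$. An $\alpha$-approximation distinguishes the two cases. □

**Corollary 3.1** *Suppose P $\ne$ NP. Under Assumptions 2.1–2.3, the best constant factor attainable in polynomial time with oracles for both PSPs in (2) is exactly $\kappa$.*

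**Proof.** Combine Lemmas 2.1 and 3.1 with Theorem 3.1. □

## 4. The Cost of Higher Accuracy.

We now show that inverse-polynomial accuracy is PSPACE-hard, whereas constant accuracy lies in the polynomial hierarchy.

### 4.1 Inverse-Polynomial Accuracy.

We use the sum-check protocol for closed quantified Boolean formulas (Lund et al., 1992; Shamir, 1992), in the version of Shen (1992). For such a formula $\Theta$, it provides integers $R$ and $D$, polynomial in $|\Theta|$, with the following properties over every field $\mathrm{GF}(2^\ell)$.

A *transcript* consists of field elements $r=(r_1,\dots,r_R)$ and univariate polynomials $g_1,\dots,g_R$ of degree at most $D$, written as coefficient vectors. For each $j$ there are an *honest polynomial* $h_j$ of degree at most $D$ and a map $o_j$ from polynomials to field elements. Both depend only on $\Theta$ and $r_1,\dots,r_{j-1}$. The value $o_1(h_1)\in\{0,1\}$ is the truth value of $\Theta$, and
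$$o_j(h_j)=h_{j-1}(r_{j-1})\qquad(2\le j\le R).$$
A transcript is *accepted* if
$$o_1(g_1)=1,\qquad o_j(g_j)=g_{j-1}(r_{j-1})\quad(2\le j\le R),\qquad g_R(r_R)=h_R(r_R).$$
Acceptance can be tested in time polynomial in $|\Theta|$ and $\ell$. A transcript is *honest* if $g_j=h_j$ for all $j$.

**Lemma 4.1** *If $\Theta$ is true, every honest transcript is accepted. If $\Theta$ is false, every accepted transcript has a largest index $j$ with $g_j\ne h_j$, and for this index $g_j(r_j)=h_j(r_j)$.*

**Proof.** The first claim is immediate. For the second, acceptance forces $g_1\ne h_1$, so $j$ exists. If $j=R$, the equality is the last acceptance test. Otherwise,
$$g_j(r_j)=o_{j+1}(g_{j+1})=o_{j+1}(h_{j+1})=h_j(r_j).\qquad\square$$

We call this index the *last deviation* of the transcript.

We now build a directed graph with layers $0,\dots,T$. Each layer is a copy of the set of all binary strings of some length, and layer 0 consists of all transcripts. Consecutive layers are joined by one of three steps:

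- **Append.** A string has one arc, to the string extended by the NAND of two specified bits.
- **Delete.** A string has one arc, to the string with a specified bit removed.
- **Refresh.** A string has two arcs, to the two strings that agree with it outside a specified bit.

The steps are ordered as follows.

1. Append, one at a time, the gate values of a NAND circuit that tests acceptance, ending with its output. Call the resulting layer the *verdict layer*.
2. Delete the appended bits.
3. For $i=R,R-1,\dots,1$, perform *stage $i$*: refresh each of the $\ell$ bits of $r_i$, and then delete the bits of $g_i$.

The number of steps $T$ is polynomial in $|\Theta|$ and $\ell$. We can therefore choose $\ell=O(\log|\Theta|)$ so that
$$\delta:=D/2^\ell\le\frac1{2(T+1)}.$$
Put $b_k=-1$ on layer 0, $b_k=1$ on the vertices of the verdict layer whose last bit is 0, and $b_k=0$ elsewhere. For a vertex set $S$, let $b(S)=\sum_{k\in S}b_k$, and let $\mathrm{out}(S)$ be the number of arcs leaving $S$.

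**Lemma 4.2** *If $\Theta$ is true, some nonempty $S$ has $b(S)+\mathrm{out}(S)=-|S|/(T+1)$. If $\Theta$ is false, every $S$ has $b(S)+\mathrm{out}(S)\ge-\delta|S|$.*

**Proof.** Suppose $\Theta$ is true, and let $S$ be the set of vertices reachable from honest transcripts. Then $\mathrm{out}(S)=0$, and $b(S)=-2^{\ell R}$ by Lemma 4.1.

Each layer of $S$ contains exactly one string for each $r$. Indeed, append and delete steps are deterministic and retain $r$. When stage $i$ begins, the strings of $S$ are $(h_1,\dots,h_i;r)$ for all $r$. The polynomials $h_1,\dots,h_i$ do not depend on $r_i$, so refreshing a bit of $r_i$ maps this set onto itself. Hence $|S|=(T+1)2^{\ell R}$, which proves the first claim.

Now suppose $\Theta$ is false. We send one unit of flow from every transcript. The unit of a rejected transcript stops in the verdict layer, at a vertex with $b_k=1$. The unit of an accepted transcript with last deviation $j$ follows the arcs that keep $r$ unchanged until stage $j$ begins. It then splits evenly at each refresh step of that stage and stops after the last of them.

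We claim that at most one unit reaches any vertex, and that at most $\delta$ stops at any vertex outside the verdict layer. Before the stages begin, each string contains the whole transcript, so the claim holds there.

Consider a vertex $(g_1,\dots,g_i;r)$ at the beginning of stage $i$. A unit arriving there has last deviation at most $i$ and has kept its original $r$. Its later polynomials are honest and hence determined by $r$. So the vertex determines the transcript, and at most one unit arrives.

The refresh steps of stage $i$ act separately on each class of $2^\ell$ strings that differ only in $r_i$. Both $g_i$ and $h_i$ are constant on such a class, and there are two cases.

- If $g_i=h_i$, all units in the class have last deviation below $i$. They pass through without changing their strings.
- If $g_i\ne h_i$, all units in the class have last deviation $i$. By Lemma 4.1, they start at the at most $D$ roots of $g_i-h_i$. Each refresh step averages the loads in pairs, so no load exceeds one. After $\ell$ steps all loads are equal, and hence at most $D/2^\ell=\delta$.

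The units that enter the delete steps of stage $i$ have last deviation below $i$. Each is determined by $(g_1,\dots,g_{i-1};r)$, which these steps retain. This proves the claim.

In particular, every arc carries at most one unit. All flow that starts in a set $S$ either stops in $S$ or leaves it. Therefore
$$|\{k\in S:b_k=-1\}|\le|\{k\in S:b_k=1\}|+\delta|S|+\mathrm{out}(S).\qquad\square$$

**Theorem 4.1** *Computing a $(1+\varepsilon)$-approximation, with $1/\varepsilon$ given in unary, is PSPACE-hard. This holds for elementary instances satisfying Assumptions 2.1–2.3 in which every column has at most four partners, all cross-effects lie in $\{0,-1\}$, and all diagonal costs lie in $\{\mu,\mu+2,\mu+4\}$ for an integer $\mu$ depending only on $\kappa$.*

**Proof.** Choose an integer $\mu>4$ with $(\mu+8)/(\mu-4)\le\min(\kappa,2)$. The columns are the vertices of the layered graph, and they all cover a single item. A column is encoded by its layer number and its string, padded with zeros. Put $f_{kl}=-1$ if an arc joins $k$ and $l$ in either direction, and let all other cross-effects be zero. With $d_k^+$ denoting the outdegree, put
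$$f_{kk}=\mu+2b_k+2d_k^+.$$
Every vertex has at most four neighbors, and $b_k+d_k^+\in\{0,1,2\}$. By Gershgorin's theorem, the spectrum of $F$ lies in $[\mu-4,\mu+8]$. This gives Assumption 2.2.

Within a layer, $f_{kk}$ and the number of partners are constant, unless the layer is entered by an append step. In that case they depend only on the appended bit and its two inputs. So each layer splits into at most eight cells. A column of layer 0 costs $\mu$, and any set of two or more columns costs at least $2(\mu-4)\ge\mu$. Hence the instance is elementary.

The number of arcs inside $S$ is $\sum_{k\in S}d_k^+-\mathrm{out}(S)$. It follows that
$$q(S)=\mu|S|+2\big(b(S)+\mathrm{out}(S)\big).$$
Lemmas 2.2b and 4.2 now give
$$z_{LP}\le\mu-\frac2{T+1}\ \text{ if $\Theta$ is true},\qquad z_{LP}\ge\mu-\frac1{T+1}\ \text{ if $\Theta$ is false}.$$
A $(1+\varepsilon)$-approximation with $1/\varepsilon=\mu(T+1)$ therefore decides $\Theta$. □

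### 4.2 Constant Accuracy.

The row-generating PSP in (2) charges the whole saving of a pair to whichever of its columns is being priced. It would be enough to divide the saving between the two columns. We construct a nearly optimal division by averaging a bounded number of orderings of $K$.

Divide $F$ by $\kappa f_{k_0k_0}$, where $k_0$ is an initial column. The spectrum of $F$ then lies in $[\kappa^{-2},1]$. Let $W$ have zero diagonal and off-diagonal entries $W_{kl}=-f_{kl}\ge0$. Since $F\succ0$ and $f_{kk}\le1$, we have $W\preceq I$.

Fix $u\ge0$, and call it *valid* if $\Phi(y)\ge u^{\intercal}Ay$ for all $y\ge0$. Given a positive vector $\psi\in\mathbb R^K$, write $k\prec l$ if $\psi_k<\psi_l$, breaking ties lexicographically. Charging each pair to its earlier column gives the reduced costs
$$\bar c_k(\psi)=f_{kk}-\sum_jA_{jk}u_j-2\sum_{l:\,k\prec l}W_{kl}.$$
These are at most 1. Since $\min(y_k,y_l)=y_k-(y_k-y_l)^+$, they satisfy
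$$
\sum_k\bar c_k(\psi)y_k=\Phi(y)-u^{\intercal}Ay-2\sum_{k\prec l}W_{kl}(y_k-y_l)^+\qquad(y\ge0).\tag{6}
$$
The next lemma bounds the loss in one round, independently of $|K|$.

**Lemma 4.3** *Let $u$ be valid, let $\beta>2$, and let $V\in\mathbb R^K$. Suppose $\psi>0$ satisfies $V_k\psi_k-\beta(W\psi)_k\ge-a\psi_k$ for all $k$. Then*
$$\operatorname{diag}(V+\bar c(\psi))-\beta W\succeq-\Big(a+\frac2{\beta-2}\Big)I.$$

**Proof.** The matrix on the left has nonpositive off-diagonal entries, so it suffices to test unit vectors $\phi\ge0$. Expanding the squares gives the ground-state identity
$$
E:=\sum_{k\prec l}W_{kl}\Big(\sqrt{\psi_l/\psi_k}\,\phi_k-\sqrt{\psi_k/\psi_l}\,\phi_l\Big)^2=\sum_k\frac{(W\psi)_k}{\psi_k}\phi_k^2-\phi^{\intercal}W\phi.
$$
The hypothesis on $\psi$ then yields $\phi^{\intercal}(\operatorname{diag}(V)-\beta W)\phi\ge-a+\beta E$.

Let $B$ be the set of pairs $k\prec l$ with $e_{kl}:=\phi_k-\phi_l>0$. For these pairs $\psi_l/\psi_k\ge1$, so $E\ge\sum_BW_{kl}e_{kl}^2$. Applying (6) with $y_k=\phi_k^2$ and using the validity of $u$, we obtain
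$$\sum_k\bar c_k(\psi)\phi_k^2\ge-2\sum_BW_{kl}\big(e_{kl}^2+2\phi_le_{kl}\big).$$
Adding the two estimates shows that the quadratic form in the lemma is at least
$$-a+\sum_BW_{kl}\big((\beta-2)e_{kl}^2-4\phi_le_{kl}\big)\ \ge\ -a-\frac4{\beta-2}\sum_BW_{kl}\phi_l^2.$$
On $B$ we have $\phi_l^2\le\phi_k\phi_l$. The last sum is therefore at most $\frac12\phi^{\intercal}W\phi\le\frac12$. □

For a rational $\sigma\in(0,1)$, set
$$\beta=2+8/\sigma,\qquad Q=\lceil2\beta/\sigma\rceil,\qquad a_t=\beta+t\sigma/2,\qquad\rho_t=Q+a_t.$$
Starting from $V^0=0$, perform the following round for $t=0,\dots,Q-1$.

1. Let $N=QI-\operatorname{diag}(V^t)+\beta W$. This matrix is entrywise nonnegative, because $V^t_k\le t$.
2. Let $L\ge0$ be the least integer with $\big(\rho_t/(\rho_t+\sigma/8)\big)^{L+1}2^{n/2}\le1$, and put
$$\hat\psi=\sum_{i=0}^L\Big(\frac N{\rho_t+\sigma/8}\Big)^i\mathbf 1.$$
3. Take any $\psi$ with $\hat\psi\le\psi\le\dfrac{\rho_t+\sigma/4}{\rho_t+\sigma/8}\,\hat\psi$, and set $V^{t+1}=V^t+\bar c(\psi)$.

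We say that $u$ *passes* if $V^Q_k\ge-\sigma Q$ for all $k\in K$.

**Lemma 4.4** *Every valid $u$ passes. If $u\ge0$ passes, then $\sum_ju_j\le(1+\sigma\kappa^2)z_{LP}$.*

**Proof.** Let $u$ be valid. We show by induction that $\operatorname{diag}(V^t)-\beta W\succeq-a_tI$. For $t=0$ this follows from $W\preceq I$.

If the claim holds for $t$, then $N\preceq\rho_tI$. Since $N$ is symmetric and nonnegative, the Perron–Frobenius theorem gives $\|N\|_2\le\rho_t$. Write $N'=N/(\rho_t+\sigma/8)$. By the choice of $L$, every entry of $(N')^{L+1}\mathbf 1$ is at most one. Consequently,
$$N'\hat\psi=\hat\psi-\mathbf 1+(N')^{L+1}\mathbf 1\le\hat\psi.$$
It follows that $N\psi\le(\rho_t+\sigma/4)\hat\psi\le(\rho_t+\sigma/4)\psi$. This is the hypothesis of Lemma 4.3 with $a=a_t+\sigma/4$. Since $2/(\beta-2)=\sigma/4$, the claim holds for $t+1$.

The diagonal entries at $t=Q$ now give $V^Q_k\ge-a_Q\ge-\sigma Q$, so $u$ passes.

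Next suppose that $u$ passes, and let $y$ attain the minimum in Lemma 2.2a. Averaging (6) over the $Q$ rounds gives
$$\Phi(y)-u^{\intercal}Ay\ge-\sigma\sum_ky_k\ge-\sigma\kappa^2\Phi(y).$$
Since $u^{\intercal}Ay\ge\sum_ju_j$, the second claim follows. □

To carry out the rounds, we use the approximate counting theorem of Stockmeyer (1985) in its relativized form. Every function in #P relative to a $\Sigma_i^p$ oracle can be approximated within any fixed factor greater than one, in deterministic polynomial time with a $\Sigma^p_{i+2}$ oracle.

**Theorem 4.2** *Let Assumptions 2.1–2.3 hold. For every fixed rational $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximation is computable in polynomial time with a $\Sigma_i^p$ oracle, where $i=O(\kappa^4/\varepsilon^2)$. If $1/\varepsilon$ is part of the input in unary, such an approximation is computable in polynomial space.*

**Proof.** Put $\sigma=\varepsilon/(3\kappa^2)$. Consider the grid of vectors $u\in[0,1]^J$ whose entries are multiples of $\sigma/|J|$. Let $U$ be the largest value of $\sum_ju_j$ over the grid vectors that pass. Lemma 4.4 gives $U\le(1+\varepsilon/3)z_{LP}$.

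The function $\Phi$ is polyhedral, convex, and positively homogeneous. LP duality applied to Lemma 2.2a therefore gives a valid $u$ with $\sum_ju_j=z_{LP}$. Each item is covered by a column of cost at most one, so $u\le\mathbf 1$. Rounding $u$ down to the grid preserves validity and loses at most $\sigma$. Since $z_{LP}\ge\kappa^{-2}$, we obtain $U\ge(1-\varepsilon/3)z_{LP}$. Thus $U/(1-\varepsilon/3)$ is a $(1+\varepsilon)$-approximation.

It remains to compute $U$. Let $\varepsilon$ be fixed, so that $Q$ is constant and $L=O(n)$. We claim that $V^t_k$ is computable from the instance, $u$, and $k$ in polynomial time with a $\Sigma^p_{2t}$ oracle. This is clear for $t=0$.

Suppose it holds for $t$. The entries of $N$ have a known common denominator of polynomial length. The number $\hat\psi_k$ is a sum, over walks of length at most $L$ from $k$, of products of nonnegative weights. After clearing denominators, it is a #P function relative to the $\Sigma^p_{2t}$ oracle. Stockmeyer's theorem supplies a single vector $\psi$ as required in step 3, whose entries are computable with a $\Sigma^p_{2t+2}$ oracle. Computing $V_k^{t+1}$ needs $\psi$ only at $k$ and at its listed partners. This proves the claim.

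The existence of a passing grid vector with at least a given sum is thus a $\Sigma^p_{2Q+2}$ question, and binary search finds $U$. Here $Q=O(\kappa^4/\varepsilon^2)$.

If $1/\varepsilon$ is given in unary, then $Q$ and $L$ are polynomial. Take $\psi=\hat\psi$, and evaluate its entries by enumerating walks, with recursive calls for $V^t$. Each entry of $V^t$ is a sum of polynomially many entries of $F$ and $u$ with small integer coefficients, so all numbers have polynomial length. Each of the $Q$ levels of recursion uses polynomial space, as does the enumeration of $u$ and $k$. □

**Corollary 4.1** *Under Assumptions 2.1–2.3, computing a $(1+\varepsilon)$-approximation is not PSPACE-hard for any fixed $\varepsilon>0$, unless PSPACE equals a finite level of the polynomial hierarchy.*

## 5. An Extension to Cross-Effects of Both Signs.

Muter et al. (2013) allow any positive semidefinite cost matrix. Positive cross-effects can improve the conditioning of $F$, yet they cost nothing in (1) when all $y$-values are at most $1/2$. As a result, the guarantee of Lemma 3.1 disappears.

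**Theorem 5.1** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. Consider elementary instances satisfying Assumptions 2.1 and 2.2, with cross-effects in $\{0,\pm1\}$ and a bounded number of partners per column. It is NP-hard to distinguish $z_{LP}\le0$ from $z_{LP}\ge(1-\varepsilon)z_{IP}>0$.*

**Proof.** Carry out the construction of Theorem 3.1 with $\eta=\varepsilon/2$, and let $W$ be the adjacency matrix of its partner graph. For $m=4^j$, let $H$ be the $j$-th Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^{\intercal}-2I$. Then $H$ is a symmetric $\pm1$ matrix with norm $\sqrt m$, and each of its rows has $m_+=(m+\sqrt m)/2$ positive entries.

Replace each column by $m$ copies, and put
$$F=fI-W\otimes H,\qquad f=dm_+.$$
The eigenvalues of $F$ lie within $d\sqrt m\le2f/\sqrt m$ of $f$. For a sufficiently large constant $m$, the matrix is positive definite with condition number at most $\min(\kappa,2)$. Any set of two or more columns then costs at least $2\lambda_{\min}(F)\ge f$, so $z_{IP}=f$. The old cells, with the copy index left free, show that the instance is elementary.

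We have $F^-=fI-W\otimes H_+$, where the binary matrix $H_+$ marks the positive entries of $H$ and has norm $m_+$. If an assignment satisfies all constraints, let $S$ consist of all copies of the columns in its block. Then $q(S)=(f-dm_+)|S|=0$, and $z_{LP}\le0$ by Lemma 2.2b.

In the other case, (4) and the nonnegativity of $W$ give $\|W\|_2\le2\eta d$. Hence $F^-\succeq(1-\varepsilon)fI$, and Lemma 2.2b gives $z_{LP}\ge(1-\varepsilon)f$. □

## 6. Conclusions and Future Research.

For linearized QSC with implicit columns, nonpositive cross-effects, and condition number at most $\kappa$, the best constant guarantee available in polynomial time from the pricing oracles is $\kappa$, unless P = NP. The classical PSP already attains it. Inverse-polynomial accuracy is PSPACE-hard even when the integer program is trivial, while every constant accuracy lies in the polynomial hierarchy.

These are worst-case statements about constructed instances, and they do not conflict with the practical success of column-and-row generation. They show that a stronger guarantee must use structure beyond easy pricing, good conditioning, and a bounded number of partners.

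Two questions remain open. First, the number of partners in Theorem 3.1 grows as $\alpha$ approaches $\kappa$, and we do not know the threshold for a prescribed number of partners. Second, for small fixed $\varepsilon$ our bounds leave a gap between NP and level $O(\kappa^4/\varepsilon^2)$ of the hierarchy. We do not know whether the level must grow as $\varepsilon$ decreases.
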